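# Two-Scenario Pressure Bounds for High-Friction Real-Gas Networks with Inertia and Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the friction-dominated model of a gas network, two extreme load scenarios bound the pressures produced by all intermediate loads. We ask what these scenarios guarantee when inertia is restored and loads change arbitrarily fast. We consider isothermal real-gas flow, without gravity or convection of momentum, on any finite network with time-varying compression ratios. The horizon and two Lipschitz friction-dominated scenarios are fixed, and the inertia parameter $\varepsilon$ is small. Consider any BV entropy solution that starts between the scenarios and keeps its density in a fixed compact interval. We prove that its pressure at each point, averaged over any time $\varepsilon^2$ or longer, stays between the scenarios up to $O(\varepsilon^{2/7})$. For $C^1$ solutions the bound holds without averaging, with margin $O(\varepsilon^\gamma)$ for every $\gamma<6/7$. The constants are independent of the variation of the loads and of the solution. With shocks, averaging cannot be omitted: for every non-affine pressure law, arbitrarily small load fluctuations can move the pressure by an amount independent of $\varepsilon$. The positive results are a priori estimates with non-explicit constants.

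## I. Introduction

A pipeline operator fixes a compressor schedule before the loads are known. When each load lies between two given profiles, the pressure limits must hold for infinitely many trajectories. Misra, Vuffray and Zlotnik [1], building on [2], [3], showed that it suffices to check the two extreme ones. This reduction has been adopted for robust scheduling of gas and electric systems [4].

Their proof requires the inertial term to be dropped, and their simulations show that ordering is lost in fast transients when it is kept. An interval uncertainty set, however, contains arbitrarily fast loads. The certificate is thus applied to inputs for which its model has not been justified. Moreover, [1] stresses that gas at transmission pressure is far from ideal. The inertial equations are then quasilinear, and fast loads create shocks.

This paper studies the certificate for that inertial real-gas model, which is system (2) of [1]. We fix a network with multiplicative compressors, a horizon, and two Lipschitz friction-dominated scenarios. The inertia parameter $\varepsilon$ is also the order of the acoustic travel time along a pipe.

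1. For BV entropy solutions with density in a fixed compact interval, the scenarios bound pressure averages over windows as short as $\varepsilon^2$, up to $O(\varepsilon^{2/7})$.
2. For $C^1$ solutions, they bound the pressure itself up to $O(\varepsilon^\gamma)$, for every $\gamma<6/7$.
3. For every non-affine pressure law, solutions with shocks can violate the pointwise bound by an amount that does not vanish with $\varepsilon$.

The first two results allow cycles, flow reversals and loads of order one, and they are uniform over the whole uncertainty set.

Section II reviews related work, and Section III gives the model. Section IV states the theorems, Section V discusses their use and scope, and Section VI concludes. The proofs are in Appendices A–C.

## II. Motivation and Background

### A. Gas Pipeline Systems

Let $L$, $D$, $\lambda$ and $c_*$ be a typical pipe length, diameter, friction factor and sound speed. Put $\varepsilon^2=2D/(\lambda L)$, and measure length in units of $L$, velocity in units of $\varepsilon c_*$, and time in units of $L/(\varepsilon c_*)$. Inertia then carries the factor $\varepsilon^2$; see [5] for such scalings. The 20 km pipe simulated in [1] has $\varepsilon\approx0.1$, and a window of length $\varepsilon^2$ lasts about five seconds.

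### B. High-Friction Limits

Convergence of damped gas dynamics to a parabolic equation goes back to Marcati and Milani [6]. Lattanzio and Tzavaras [7] obtained rates for entropy solutions with linear friction, on domains without boundary. Closest to our setting, Egger and Giesselmann [8] treat networks with quadratic friction, for regular subsonic solutions. The estimates in [7], [8] are in integral norms and depend on derivatives of the solution being approximated. They do not give pressure bounds at a point that are uniform over an interval of loads. Well-posedness near a junction for data of small variation is proved in [9]. For the Cauchy problem, Glimm and Lax [10] showed that small oscillation stays small. Theorem 3 shows that boundary data behave differently.

Our proofs borrow several ideas. We obtain regularity above a small scale by compactness, as Avellaneda and Lin [11] did in homogenization, using a blow-up argument in the style of Simon [12]. We control nodal traces with the dual entropy pair used by DiPerna [13]. Our Liouville theorems adapt the homogeneity argument of Bénilan and Crandall [14] and the De Giorgi method of Chen and DiBenedetto [15, Ch. IV]. Bounding one wave family by the flux of the other across characteristics is familiar from Tartar [16]. The counterexample iterates the classical third-order jump of a Riemann invariant at a shock [17].

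## III. Hyperbolic PDE Systems on Metric Graphs

Let $\Gamma$ be a finite connected metric graph. An edge $e$ has length $L_e$, cross-section $S_e>0$ and friction coefficient $\beta_e>0$. Integrals over $\Gamma$ carry the weights $S_e$. The density $\rho$ and mass flux $\phi$ satisfy
$$\rho_t+\phi_x=0,\qquad \varepsilon^2\phi_t+p(\rho)_x=-F,\qquad F=\beta_e\frac{\phi|\phi|}{\rho}.\tag{1}$$
The pressure law is smooth, with $p>0$ and $p'>0$ on $(0,\infty)$. The case $\varepsilon=0$ is the *friction-dominated model*.

When discussing a node $i$, we orient its edges away from it. Given continuous positive compression ratios $\alpha_{e,i}$, we require
$$p(\rho_e(t,0))=\alpha_{e,i}(t)\,p_i(t).\tag{2}$$
At a *slack node*, $p_i$ is a prescribed continuous positive function. At a *flow node*, $p_i$ is unknown and the injection is prescribed:
$$\sum_{e\ni i}S_e\phi_e(t,0)=q_i(t).\tag{3}$$

**Definition 1.** An *entropy solution* on $[0,T']$ is a bounded pair $(\rho,\phi)$, with $\inf\rho>0$ and of bounded variation on each $(0,T')\times(0,L_e)$, with the following properties. It solves (1) in distributions, its traces satisfy (2), (3) and the initial condition, and, with $P'=p$,
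$$\mu:=-\Big[\big(P(\rho)+\tfrac12\varepsilon^2\phi^2\big)_t+(p\phi)_x+\phi F\Big]\ge0 .$$

## IV. Monotone Order Properties

**Assumption 1.** The following data are fixed independently of $\varepsilon$.

(i) *Extreme scenarios.* The pairs $(\rho^{(1)},\phi^{(1)})$ and $(\rho^{(2)},\phi^{(2)})$ are Lipschitz on each $[0,T]\times[0,L_e]$ and have positive density. They solve (1)–(3) with $\varepsilon=0$, the given ratios and slack pressures, and injections $q^{(1)}\ge q^{(2)}$.

(ii) *Initial state.* The pair $(\rho_0,\phi_0)$ is Lipschitz on each edge and satisfies (2) at $t=0$. Also $\rho^{(2)}(0,\cdot)\le\rho_0\le\rho^{(1)}(0,\cdot)$.

We call a solution *admissible* if it starts from $(\rho_0,\phi_0)$, is defined on some $[0,T']\subset[0,T]$, and has measurable injections with $q^{(2)}\le q\le q^{(1)}$. We write $p^{(l)}=p(\rho^{(l)})$.

### A. Result for Flows with Shocks

**Theorem 1.** *Let Assumption 1 hold, and let $I\subset(0,\infty)$ be a compact interval. There are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, every admissible entropy solution with density in $I$ satisfies*
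$$\frac1{|W|}\int_W\big(p(\rho)-p^{(1)}\big)(t,x)\,dt\le C\varepsilon^{2/7},\qquad \frac1{|W|}\int_W\big(p^{(2)}-p(\rho)\big)(t,x)\,dt\le C\varepsilon^{2/7}$$
*at every point $x$ of every closed edge, for every interval $W\subset[0,T']$ with $|W|\ge\varepsilon^2$.*

The constants depend only on the network, $p$, $I$, $T$ and the data in Assumption 1. In particular, they do not depend on $\sup|\phi|$ or on the number and strength of the shocks.

### B. Result for Classical Flows

**Theorem 2.** *Let Assumption 1 hold, and let $0<\gamma<6/7$. There are $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every admissible solution that is $C^1$ on each $[0,T']\times[0,L_e]$ satisfies*
$$p^{(2)}-C\varepsilon^\gamma\le p(\rho)\le p^{(1)}+C\varepsilon^\gamma\quad\text{everywhere}.$$

No a priori range for the density and no bound on derivatives is required here.

### C. Failure of Pointwise Bounds

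**Theorem 3.** *Consider a steady state of (1)–(3) with a flow node $i$ of degree one. Let the injection there be $q^*\neq0$ and the density at the pipe end be $\rho_a$. Let $\rho_b>0$ satisfy $(\rho_a-\rho_b)\,p''>0$ on the closed interval between $\rho_a$ and $\rho_b$.*

*For all $\varepsilon,\Delta,T>0$ there is a piecewise smooth entropy solution on some $[0,T']\subset[0,T]$, starting from this state, whose density at the pipe end passes $\rho_b$. It satisfies $|q_i-q^*|\le\Delta$, and all other nodal data are unchanged. Its density stays in a compact interval independent of $\varepsilon$ and $\Delta$.*

If $p$ is not affine, take one pipe from a slack node to a consumer, with $p''(\rho_a)\ne0$. For small $\Delta$, the steady states with injections $q^*\pm\Delta$ satisfy Assumption 1, and their densities at the consumer stay away from $\rho_b$. Hence Theorem 1 is false without averaging, for any margin that tends to zero.

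## V. Discussions and Applications

### A. Application to Robust Optimal Control

Suppose a schedule is computed in the friction-dominated model, and its extreme scenarios satisfy Assumption 1 and meet the pressure limits strictly. For small $\varepsilon$, the schedule is then feasible in the inertial model, in the sense of Theorem 1 or 2, for every load in the interval. The optimization still involves only two extreme scenarios, and no ramp limits need to be imposed on the loads.

Taking the two scenarios equal gives a model error estimate that is uniform in space.

### B. Role of the Equation of State

For an ideal gas, (1) is semilinear, so a $C^1$ solution continues as long as its values stay in a compact set. The proof of Theorem 2 supplies such a set. For small $\varepsilon$, compatible $C^1$ data with loads in the interval therefore give a solution on all of $[0,T]$, and it obeys the pointwise bound.

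For the CNGA law used in [1], density is a convex quadratic function of pressure, so $p''<0$. By Theorem 3, the worst-case instantaneous pressure in this model is infinite, however narrow the uncertainty interval. The construction uses extremely short pulses, so it describes a property of the model rather than an operating hazard.

### C. Scope

We do not prove existence of real-gas solutions on all of $[0,T]$. As in [1], the estimates apply to solutions for as long as they exist. The constants come from a compactness argument, so they give no numerical margin at a specified $\varepsilon$. We do not claim that the exponents are optimal.

## VI. Conclusions

At high friction, and under the hypotheses above, the two-scenario certificate survives inertia, real-gas effects and arbitrarily fast loads. It holds pointwise for classical flows. With shocks it can fail pointwise, but it holds for averages over a vanishing fraction of the acoustic travel time. Explicit constants and global existence of entropy solutions remain open.

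## Appendix A. Proof of Theorem 1

We first show that, on cells of length $\varepsilon^{8/7}$, the pressure fluctuates by $O(\varepsilon^{6/7})$ in mean square. We then expand a one-sided entropy to second order about the local mean pressure. Only the energy inequality of Definition 1 is needed to control this expansion.

Constants $C,c>0$ may depend on the data listed after Theorem 1, and on the auxiliary parameters $R,\theta,N$ below.

### A. Relative Variables

Enlarge $I$ so that its interior contains the densities of both scenarios. Modify $p$ outside $I$ to a $C^2$ diffeomorphism of $\mathbb R$ with $p'$, $1/p'$ and $p''$ bounded. We prove the upper bound, and write $(\bar\rho,\bar\phi,\bar p)$ for scenario 1. Extend both flows to $t<0$ by their initial values. Set
$$a=1/\bar p,\qquad v=a\,p(\rho)-1,\qquad j=\phi-\bar\phi,\qquad m=\rho-\bar\rho .$$
By (2), $v$ has a single trace $v_i$ at each node, and $v_i=0$ at slack nodes. At flow nodes $d_i:=\sum_eS_ej_e(t,0)$ is bounded, and $d_i\le0$ for $t>0$.

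We have $m=M(v)$, where $M(k)=p^{-1}((1+k)\bar p)-\bar\rho$ also depends on $(t,x)$. For bounded $k$, we have $M'\asymp1$, $M_t=O(|k|)$, and $M'_t,M'_x=O(1)$. Subtracting the equations gives
$$m_t+j_x=g,\qquad \varepsilon^2(aj)_t+v_x=-G,\tag{4}$$
where $g$ is bounded and vanishes for $t>0$. Put $b=a\beta_e/\rho$. Since $\bar p_x=O(\bar\phi^2)$ for $t>0$,
$$G=b\,(\phi|\phi|-\bar\phi|\bar\phi|)+O\big(\bar\phi^2|v|+\varepsilon^2+\varepsilon^2|j|+1_{t<0}\big).$$
We also have $(\phi|\phi|-\bar\phi|\bar\phi|)j\ge c(|j|+|\bar\phi|)j^2$. Young's inequality therefore gives, for $t>0$,
$$Gj\ge c|j|^3-C(v^2+\varepsilon^3),\qquad |G|\le C(j^2+|j|+|v|+\varepsilon^2).\tag{5}$$

For a bounded constant $k$, define
$$e_k=\int_k^v(m-M(z))\,dz+\tfrac12\varepsilon^2aj^2,\qquad e_k^*=\int_k^v(M(z)-M(k))\,dz+\tfrac12\varepsilon^2aj^2 .$$
Both are comparable to $(v-k)^2+\varepsilon^2j^2$. They satisfy
$$\partial_te_k+\partial_x\big((v-k)j\big)=-Gj-a\mu+(v-k)g-\int_k^vM_t\,dz-\tfrac12\varepsilon^2a_tj^2,\tag{6}$$
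$$\partial_t\big(\varepsilon^2aj(m-M(k))\big)+\partial_xe_k^*=-(m-M(k))G+\nu+O(e_k+\varepsilon^2|j|),\tag{7}$$
where $\nu$ is a measure with $|\nu|\le C\varepsilon\mu$.

Off the jump set, these identities follow from (4) and the BV chain rule [18]. At a jump of speed $\varsigma$, the Rankine–Hugoniot conditions give $\varepsilon^2\varsigma^2=[p]/[\rho]$, so $|\varsigma|\ge c/\varepsilon$. Let $\langle p\rangle$ be the mean of the two pressures. The production in (7) is $a(\langle p\rangle[\rho]-[P])$, and the production in (6) is $\varsigma$ times this number. This proves the bound on $\nu$.

### B. Technical Lemmas

Let $r_1=\min(1,\min_eL_e/4)$. For $K\ge1$ and $\varepsilon^{8/7}\le r\le r_1$, set
$$A=Kr^{3/4},\qquad J=(A/r)^{1/2},\qquad \tau=Ar/J,\qquad \delta=\varepsilon J/A,\qquad \sigma=1/J .$$
Then $J^3\tau=A^2$, and
$$\delta\le K^{-1/2},\qquad \sigma\le K^{-1/2},\qquad \sigma A^{-1/6}=K^{-2/3}.\tag{8}$$
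A solution has *property* $\mathcal P(K)$ if
$$\int_{t_0-\tau}^{t_0}\int_{\operatorname{dist}(x,x_0)<r}|j|^3\,dx\,dt\le J^3r\tau$$
for all such $r$, all $t_0\le T'$ and all $x_0\in\Gamma$.

A *frame* at $(t_0,x_0)$ uses the variables $s=(t-t_0)/\tau$ and $y=x/r$. In it, $B_R$ is the ball of radius $R$ about $x_0$, and $Q_R=(-R,0)\times B_R$. Fix a smooth probability density $\chi$ supported in $(-2,-1)$, and let
$$V(t,x)=\int\chi(s)\,v(t+\tau s,x)\,ds .$$
A constant $k$ is *adapted to* $B_R$ if $k=V(t_0,x_*)$ for some $x_*\in B_R$, where $x_*$ is a slack node if $B_R$ contains one. In that case $k=0$. Put
$$u=\frac{v-k}A,\quad n=\frac{m-M(k)}A,\quad w=\frac jJ,\quad f=\frac G{J^2},\quad \hat e=\frac{e_k}{A^2},\quad \hat e^*=\frac{e_k^*}{A^2}.$$
Then $|u|\le C/A$, $\hat e\asymp\hat e^*\asymp u^2+\delta^2w^2$, and $f=bw|w|+O(\sigma|w|+\sigma^2)$. At flow nodes $\sum S_ew_e=\sigma d_i$. Equations (4), (6) and (7) become
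$$(m/A)_s+w_y=r\sigma g,\qquad n_s+w_y=O(\sigma),\qquad \delta^2(aw)_s+u_y=-f,\tag{9}$$
$$\hat e_s+(uw)_y=-fw-\hat\mu+O\big(\sigma|u|+\sigma w^2\big),\tag{10}$$
$$\delta^2(awn)_s+\hat e^*_y=-nf+\hat\nu+O(\hat e+|w|),\tag{11}$$
with $\hat\mu\ge0$ and $|\hat\nu|\le C\hat\mu$.

**Lemma 4.** *Let $R\ge2$, $0<\theta\le1$ and $Q'=(-R,-\theta)\times B_R$. With norms taken over $Q_{3R}$ and its flow nodes, put*
$$\Lambda=\|w\|_3+\|f\|_{3/2}+\sigma\Big(\sum_i\|d_i\|_3+\|v\|_2+\|g\|_2\Big).$$
*For $0<h\le R$ we have $\|u-u(\cdot-h)\|_{L^2(Q')}\le C(\delta+\sqrt h)\Lambda$. If $k$ is adapted to $B_R$, then $\|u\|_{L^2(Q')}\le C\Lambda$.*

Under $\mathcal P(K)$, covering $Q_{3R}$ by unit cylinders gives $\Lambda\le C$.

**Lemma 5.** *Assume $\mathcal P(K)$, let $R\ge2$, and let $k$ be adapted to $B_{2R}$. Let $\zeta=\zeta_1(s)\zeta_2(y)$ be a Lipschitz cutoff that equals $1$ on $Q_R$ and vanishes for $s\le-2R$ and outside $B_{2R}$. Put*
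$$X=\operatorname*{ess\,sup}_{s<0}\int\zeta^2\hat e+\iint\zeta^2(|w|^3+\hat\mu).$$
*Then $X\le C$ and $\sum_i\int\zeta^4u_i^2\,ds\le C(1+A^{-1/3})$. Moreover,*
$$X\le C\int_{-2R}^{-R}\int_{B_{2R}}u^2+C\iint\zeta|u||w|+CK^{-1/2}.\tag{12}$$
*The constants are independent of $K$.*

The next lemma concerns a star $\Sigma$ of finitely many half-lines, a line being a star with two. Consider weak solutions on $(-\infty,0)\times\Sigma$ of
$$n_e(u)_s+w_y=0,\qquad u_y=-b\,w|w|.\tag{13}$$
Here $u\in L^2_{\rm loc}$, $w\in L^3_{\rm loc}$, and $u(s,\cdot)$ is continuous on $\Sigma$ for almost every $s$. The functions $n_e$ are $C^2$ with $n_e'\asymp1$, and $b\asymp1$ is measurable. At the centre, either the fluxes balance in the weak sense or $u=0$ (a slack centre).

**Lemma 6.** *The function $u$ is constant in each of the following cases.*

*(a) On each half-line, $n_e$ is linear and $b$ is constant. The mean of $|w|^3$ over every cylinder of radius $R\ge1$ and duration $R^{15/8}$ is $O(R^{-3/8})$, uniformly.*

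*(b) The function $u$ is bounded.*

**Proposition 7.** *There is $K_0$, independent of $\varepsilon$ with $\varepsilon^{8/7}\le r_1$, such that every admissible entropy solution with density in $I$ has property $\mathcal P(K)$ for some $K\le K_0$.*

*Proof of Lemma 4.* At each flow node, subtract $\sigma d_i(1-y)_+/S_e$ from $w$ on one incident edge. The resulting flux $w'$ balances at every flow node. Let $\Delta$ denote the backward difference with step $h$, and put $Z=\int_{s-h}^sw'$. Then $Z$ is Lipschitz on each edge and $Z_s=\Delta w'$. By (9),
$$\|Z\|_3\le Ch\Lambda,\qquad \|Z_y+\Delta m/A\|_2\le Ch\Lambda\qquad\text{on }Q_{2R}.$$
Take a Lipschitz cutoff $\zeta$ that equals $1$ on $Q'$ and is compactly supported in $Q_{2R}$. Apply $\Delta$ to the last equation in (9) and test with $\zeta^2Z$. The nodal terms vanish, because $\sum S_eZ_e=0$ at flow nodes and $\Delta u=0$ at slack nodes. Hence
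$$\iint\Delta u\,(\zeta^2Z)_y=\iint\zeta^2Z\,\Delta f-\delta^2\iint\Delta(aw)\,(\zeta^2Z)_s .$$
The bounds on $M$ give $\Delta u\,\Delta m/A\ge c(\Delta u)^2-C\sigma h|v||\Delta u|$. Therefore
$$c\|\zeta\Delta u\|_2^2\le Ch\Lambda\|\zeta\Delta u\|_2+C(h+\delta^2)\Lambda^2,$$
which is the first claim.

The function $U(y)=\int\chi u\,ds$ is continuous across nodes and vanishes at $x_*$. By (9), $\|U_y\|_{3/2}\le C\Lambda$, so $|U|\le C\Lambda$ on $B_R$. Finally, $u-U$ is an average of time differences that the first claim controls. ∎

*Proof of Lemma 5.* The number $X$ is finite by Definition 1. On an edge at node $i$, test (11) with $\zeta^4(1-y)_+$. The nodal term dominates $c\int\zeta^4u_i^2$. Since $\delta^2|wn|\le C\hat e$, every other term is at most $C(1+X)$, except the one containing $nf$. That term is at most
$$C\|\zeta^4u\|_3\|f\|_{3/2}\le C(X/A)^{1/3},$$
because $|u|\le C/A$. Thus
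$$\int\zeta^4u_i^2\,ds\le C(1+A^{-1/3})(1+X).$$

Now test (10) with $\zeta^2$ up to an arbitrary time, using $fw\ge c|w|^3-C\sigma^3$. Slack nodes contribute nothing. By (8), flow nodes contribute at most
$$C\sigma\sum_i\int\zeta^2|u_i|\le CK^{-1/2}(1+X)^{1/2}.$$
We obtain (12) with its last term multiplied by $(1+X)^{1/2}$. The first term of (12) is bounded by Lemma 4, and the second is at most $CX^{1/2}$. Hence $X\le C$, and the other claims follow. ∎

*Proof of Lemma 6.* We use the standard chain rule [19]. Let $\psi$ be Lipschitz and nondecreasing, with $\psi(u)=0$ at the centre if it is slack, and let $H_e'=\psi n_e'$. Then, for Lipschitz cutoffs $\zeta$,
$$\frac d{ds}\int\zeta H_e(u)=\int\Big(\zeta_sH_e(u)+\zeta_y\psi(u)w-\zeta\psi'(u)b|w|^3\Big).\tag{14}$$
Balls are centred at the centre of $\Sigma$.

*(a)* Let $u_1,u_2$ be solutions, let $\kappa\ge0$, and put $z=(u_1-u_2-\kappa)_+$. Take a cutoff $\zeta(y)$ between $B_L$ and $B_{2L}$, and test the difference of the equations with $\zeta^6z$. Cubic monotonicity of $w|w|$ and Young's inequality give, for $Y=\int\zeta^6n_e'z^2$,
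$$Y'\le C\int(\zeta^3z|\zeta_y|)^{3/2}\le CL^{-5/4}Y^{3/4}.$$
Consequently,
$$Y(s_1)=0\quad\Longrightarrow\quad Y(s)\le C/L\ \text{ for }0\le s-s_1\le2L.\tag{15}$$

Cover $(-2L,-L)\times B_{2L}$ by cylinders of duration $L$. There is a time $s_1\in(-2L,-L)$ at which the mean of $|w|^3$ on $B_{2L}$ is $O(L^{-1/5})$. Subtract from $u$ its central value at time $s_1$. By (13), $|u(s_1)|\le\omega$ on $B_{2L}$, where $\omega=O(L^{13/15})$. Comparing with zero in (15) gives $\|(|u(s)|-\omega)_+\|_{L^2(B_L)}^2\le C/L$ for $s_1<s<0$.

Fix $h>0$ and let $\lambda=1-h/|s_1|$. The function $u_\lambda(s)=\lambda^{-2}u(\lambda s-h)$ also solves (13). At time $s_1$ it differs from $u$ by $O(\omega/L)=o(1)$ on $B_{2L}$. By (15), $u_\lambda-u\to0$ in $L^2_{\rm loc}$ as $L\to\infty$. The preceding bound also gives $(\lambda^{-2}-1)u(\lambda s-h)\to0$. Hence $u(s-h)=u(s)$.

So $u$ is stationary, and $w$ is constant on each half-line. The decay of its means forces $w=0$.

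*(b)* Suppose $u$ is not constant, and normalize its essential infimum and supremum to $0$ and $1$. The dilations $u(L^{3/2}s,Ly)$ and their complements to $1$ solve systems (13) with uniform constants. By (14), $\iint|w|^3\le C$ on every unit cylinder.

For each $L$, the dilation or its complement satisfies
$$\max_{B_1}u(s,\cdot)\ge c_0\quad\text{for almost all }s\in(-s_*,0),\tag{16}$$
with $c_0\in(0,\frac12)$ and $s_*>0$ independent of $L$. At a slack centre, choose the one with central value at least $\frac12$. Otherwise, consider the mass $\int(1-|y|)_+(n_e(u)-n_e(0))$. It is uniformly Hölder continuous in $s$, and the masses of the two choices add up to a fixed positive number. This gives (16). Let $\mathcal F$ be the family of chosen functions.

*Small values have small measure.* Let $d\varpi=n_e'(0)e^{-|y|}dy$ and
$$Y(\kappa)=\sup_{u\in\mathcal F}\ \operatorname*{ess\,sup}_{-2\sqrt\kappa<s<0}\varpi\{u(s,\cdot)<\kappa\}.$$
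This function is nondecreasing, and we claim that $Y(0+)=0$.

Let $\kappa$ be small, let $0<\xi\le\frac14$, and put $\tilde u=u+\xi\kappa$. Use (14) with $\zeta=e^{-|y|}$ and $\psi=-(\tilde u^{-1/2}-\kappa^{-1/2})_+$. The resulting functional is
$$\mathcal E(s)=(1+O(\kappa))\sqrt\kappa\int\big(1-\sqrt{\tilde u/\kappa}\big)_+^2\,d\varpi\le C_1\sqrt\kappa .$$
On $\{\tilde u<\kappa\}$ the cutoff term is bounded by $\tilde u^{-1/2}|w|$, and the dissipation is comparable to the cube of this quantity. Therefore
$$\mathcal E'\le C_0-cD,\qquad D=\int e^{-|y|}\,|\partial_y\log\min(\tilde u,\kappa)|^{3/2},$$
with constants independent of $\kappa$ and $\xi$.

Call a time *good* if $cD\le C_0+2C_1$. At a good time, (16) gives $\tilde u\ge c_R^2\kappa$ on $B_R$, where $c_R\in(0,1)$ depends only on $R$. Hence, with $C$ independent of $R$,
$$\mathcal E/\sqrt\kappa\le(1+C\kappa)\big[(1-c_R)Y(\kappa)+Cc_Re^{-R}\big].\tag{17}$$
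At other times $\mathcal E'<-2C_1$. So every interval of length $\sqrt\kappa$ contains a set of good times of positive measure, and $\mathcal E$ decreases after the last of them. Thus (17) holds for all $s\in(-\sqrt\kappa,0)$.

The left side of (17) is at least $(1-C\kappa)(1-\sqrt{2\xi})^2\varpi\{u<\xi\kappa\}$. Take suprema, let $\kappa\to0$, and then let $\xi\to0$. We get $Y(0+)\le Ce^{-R}$ for every $R$, which proves the claim.

*De Giorgi iteration.* For $u\in\mathcal F$, the function $\hat u=u(\sqrt\kappa s,y)/\kappa$ solves (13) with the same bounds on $n_e'$ and $b$. Put $R_l=1+2^{-l}$, and let $Z_l$ be the measure of $\{\hat u<R_l/2\}\cap Q_{R_l}$. Then $Z_0\le CY(\kappa)$.

Let $\zeta_l$ be a cutoff between $Q_{R_{l+1}}$ and $Q_{R_l}$, and put $z=\zeta_l^2(R_l/2-\hat u)_+$. Testing with $-\zeta_l^3(R_l/2-\hat u)_+$ gives
$$\sup_s\int z^2+\iint|z_y|^{3/2}\le C4^lZ_l .$$
Since $\sup_yz\le C\|z_y\|_{3/2}$, we obtain $\iint z^{7/2}\le C16^lZ_l^2$. Hence $Z_{l+1}\le C^{l+1}Z_l^2$, and $Z_l\to0$ for a fixed small $\kappa$.

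Every member of $\mathcal F$ is therefore at least $\kappa/2$ on $(-\sqrt\kappa,0)\times B_1$. Letting $L\to\infty$, the original function satisfies $u\ge\kappa/2$ everywhere or $u\le1-\kappa/2$ everywhere. This contradicts the normalization. ∎

*Proof of Proposition 7.* Each solution is bounded, so it has property $\mathcal P(K)$ for large $K$. Let $K\ge1$ be the least such power of two, and suppose $K\to\infty$ along a sequence of solutions. Since $\mathcal P(K/2)$ fails, each solution has a frame in which
$$\iint_{Q_1}|w|^3>\tfrac14 .\tag{18}$$
We pass to subsequences freely. If a slack node stays at bounded rescaled distance, take it as $x_*$; otherwise take $x_*=x_0$. For each large $R$, the constant $k$ is then eventually adapted to $B_R$.

It suffices to prove that $u\to0$ in $L^2_{\rm loc}(\{s<0\})$. Indeed, the part of $\iint\zeta|u||w|$ over $-\theta<s<0$ is $O(\theta^{2/3})$ by Lemma 5, uniformly in $\theta$. So (12) would give $X\to0$, contradicting (18).

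If $A\to\infty$, this follows from $|u|\le C/A$. Otherwise $A\to A_\infty<\infty$, so $r\to0$ and $\tau\to0$. After a bounded shift, the rescaled graphs exhaust a star, and $\bar p$ tends to a constant on each half-line. By (8), $\delta$ and $\sigma$ tend to zero.

By Lemma 4, $u$ is bounded in $L^2_{\rm loc}$, and it lies within $C(\delta+\sqrt h)$ of its time mollification at scale $h$. By (9), each such mollification is bounded in $W^{1,3/2}_{\rm loc}$. Hence $u\to u_\infty$ in $L^2_{\rm loc}$ and almost everywhere. Also $w\rightharpoonup w_\infty$ in $L^3_{\rm loc}$ and $f\rightharpoonup f_\infty$ in $L^{3/2}_{\rm loc}$.

It follows that $n\to n_e(u_\infty)$ for functions $n_e$ as in (13), and that $b$ converges almost everywhere. The limit satisfies
$$n_e(u_\infty)_s+(w_\infty)_y=0,\qquad (u_\infty)_y=-f_\infty .$$
Flux balance passes to the limit in the weak form. Continuity at the centre and the slack condition also pass to the limit, because time averages of $u$ are equicontinuous in $y$.

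To identify $f_\infty$, take $\zeta\ge0$ supported inside an edge. Compare (10) with (14) for $\psi(u)=u$, written with $f_\infty w_\infty$ in place of $b|w|^3$. This gives
$$\limsup\iint\zeta fw\le\iint\zeta f_\infty w_\infty .$$
Hence $\iint\zeta b(w|w|-w_\infty|w_\infty|)(w-w_\infty)\to0$. So $w$ converges strongly, and the limit solves (13).

If $A_\infty>0$, then $u_\infty$ is bounded and Lemma 6(b) applies. If $A_\infty=0$, then $n_e$ is linear and $b$ is constant on each half-line. In that case $\mathcal P(K)$ at radius $Rr$ gives the decay required in Lemma 6(a). In both cases $u_\infty$ is constant. Its $\chi$-average at $x_*$ is zero, so $u_\infty=0$. ∎

### C. Proof of Theorem 1

*Step 1: the local mean.* Take $K\le K_0$ from Proposition 7, and put $r=\varepsilon^{8/7}$ and $\vartheta=\varepsilon^{2/7}$. Then
$$A\asymp\vartheta^3,\qquad A/r\asymp\vartheta^{-1},\qquad \tau\asymp\varepsilon r,\qquad AJ^3\le C .$$
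From now on, $k(t,x)$ is the average of $V(t,\cdot)$ with weight $(r-\operatorname{dist}(x,\cdot))_+$. It is Lipschitz on $\Gamma$, and $k\le0$ for $t\le\tau$. Lemma 5, applied in every frame, gives
$$\tau|k_t|+r|k_x|\le CA,\qquad \int_{\operatorname{dist}(\cdot,x)<2r}e_k\le CA^2r,\qquad \int_{t-\tau}^t(v_i-k)^2\le CA^{5/3}\tau.\tag{19}$$
It also gives $|k|\le CA$ at slack nodes.

Choose $C_2$ so large that $z=(k-C_2A)_+$ vanishes at slack nodes and for $t\le20\tau$. Fix $N\ge6$ and put $\eta(k)=z^N$.

*Step 2: the expanded entropy.* Define
$$H=\int_0^k\eta'M',\qquad \mathcal H=H+\eta'(k)(m-M(k))+\eta''(k)e_k .$$
Note that $H\asymp z^N$. Differentiate, using (4), (6) and $\partial_ke_k=-(m-M(k))$. All terms containing $k_t$ or $k_x$ cancel, except those with $\eta'''$:
$$\mathcal H_t+\big[(\eta'+\eta''(v-k))j\big]_x=-\eta''(Gj+a\mu)+\eta'''\big(k_te_k+k_x(v-k)j\big)+\mathcal L.\tag{20}$$
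Here
$$\mathcal L=H_t-\eta'M_t(k)-\eta''\Big(\int_k^vM_t+\tfrac12\varepsilon^2a_tj^2\Big),$$
with time derivatives taken at fixed $k$.

Integrate (20) over $(0,t_1)\times\Gamma$. The function $z$ varies by $O(A)$ on balls of radius $r$, so (5) and (19) give
$$\int\mathcal H\ge c\int z^N-CA^N,\qquad \int(\mathcal L-\eta''Gj)\le-c\int\eta''|j|^3+C\int(z+A)^N .$$
Since $d_i\le0$, a flow node contributes
$$(\eta'+\eta''(v_i-k))\,d_i\le-\tfrac12\eta'|d_i|+CE_i,\qquad E_i=\big(\eta''|v_i-k|-\tfrac12\eta'\big)_+ .$$

*Step 3: the terms with $\eta'''$.* Cover $\{0<t<t_1-\tau\}$, with bounded overlap, by boxes $Q=(-2,-1)\times B_1$ in frames with $t_0\le t_1$. Let $Q^*$ be the cylinder $Q_{15}$ of the same frame. Only boxes on which $z\not\equiv0$ matter, and for these $Q^*\subset\{t>0\}$.

Apply Lemma 4 with $R=5$, $\theta=1$ and an adapted constant $k_0$. On $Q$ it gives $|k-k_0|+\tau|k_t|+r|k_x|\le CA\Lambda$. In the original variables, therefore,
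$$\iint_Q\big(|k_t|e_k+|k_x||v-k||j|\big)\le CA\,J^3r\tau\,\Lambda^3 .$$
By (5), (19) and $\|w\|_3\le C$,
$$J^3r\tau\Lambda^3\le C\Big(\iint_{Q^*}|j|^3+r\sum_{i}\int_{Q^*}|d_i|\,dt+r\tau\max_Q(z+A)^3\Big).$$

Fix a large constant $C_3$. Suppose first that $z\ge C_3A$ on $Q^*$. Then $z$ is comparable to a constant there, and
$$A\eta'''\le C\eta''/C_3,\qquad Ar\eta'''\le C\eta'/C_3^2 .$$
The first two terms are absorbed by the negative terms of Step 2. The third contributes at most $C\iint_Qz^N$.

Otherwise $z\le CA$ on $Q$, and $\Lambda\le C$ bounds the contribution by $CA^{N-3}|Q|$.

The remaining layer $t_1-\tau<t<t_1$ contributes at most $CA^3\int(z(t_1)+A)^{N-3}$, by (19) and $\mathcal P(K)$. Young's inequality absorbs this into the left side. We conclude that
$$\int z(t_1)^N\le C\int_0^{t_1}\!\!\int z^N+CA^{N-3}+C\sum_i\int_0^{t_1}E_i\,dt.\tag{21}$$
Since $z$ is bounded and $|z_x|\le C/\vartheta$, we also have
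$$\vartheta\max_\Gamma z^{N+1}\le C\int z^N.\tag{22}$$

*Step 4: conclusion.* Take $N=6$. Then $E_i\le Cz^3(v_i-k)^2$. Apply (19) on consecutive windows of length $\tau$, and then (22):
$$\int E_i\,dt\le C\vartheta^5\int(\max z+A)^3dt\le C\int(\vartheta\max z^7+\vartheta^8)\,dt\le C\iint z^6+C\vartheta^8 .$$
Gronwall's inequality in (21) gives $\int z^6\le C\vartheta^8$. By (22), $k\le C\vartheta$ everywhere.

Let $W$ have length between $\tau$ and $2\tau$, and let $x,x'$ lie on one edge at distance at most $r$. Integrate the second equation in (4) over $W\times(x,x')$. By (19) and $\mathcal P(K)$, the $W$-averages of $v$ at $x$ and $x'$ differ by at most
$$C\big(rJ^2+\varepsilon Ar/\tau\big)\le CA .$$
Averaging over $x'$ and using (19) shows that the $W$-average of $v(\cdot,x)$ is at most $C\vartheta$. The same holds for $p(\rho)-\bar p=\bar pv$, because $\bar p$ varies by $O(\tau)$ on $W$.

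For small $\varepsilon$ we have $\tau\le\varepsilon^2$, so every window in the theorem splits into such intervals. This proves the upper bound.

For the lower bound, use scenario 2 as the reference. Then $d_i\ge0$ for $t>0$ and $v(0,\cdot)\ge0$. The lemmas do not use these signs, and Steps 1–4 apply with $z=(-k-C_2A)_+$ and with $|\eta'|,|\eta'''|$ in the estimates. ∎

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A-C, and first assume that the density lies in $I$. For a $C^1$ solution, $\mu=0$.

**Lemma 8.** *For small $\varepsilon$, we have $|v-k|+\varepsilon|\phi|\le CA$ everywhere.*

*Proof.* Let $\mathcal R'=\sqrt{p'}$ and $\rho_*=p^{-1}((1+k)\bar p)$, and put
$$\xi_\pm=\mathcal R(\rho)-\mathcal R(\rho_*)\pm\varepsilon\phi .$$
Let $\ell$ be the distance travelled along a characteristic $dx/dt=\pm\sqrt{p'}/\varepsilon$. For $t>0$, equation (1) gives $d(\mathcal R\pm\varepsilon\phi)/d\ell=\mp F/\sqrt{p'}$. For $t<0$ this holds with an error $O(1)$. Since $2\varepsilon\phi=\xi_+-\xi_-$, estimate (19) yields
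$$\frac{d|\xi_\pm|}{d\ell}\le\varepsilon^{-2}\big(-c\,\xi_\pm^2+C\xi_\mp^2\big)+CA/r.\tag{23}$$

Let $\omega(t)$ be the supremum of $|\xi_+|+|\xi_-|$ up to time $t$. It is continuous, and $\omega(0)\le CA$. It therefore suffices to show that $\omega(t)\le c_1$ implies $\omega(t)\le CA$, for a small fixed $c_1$.

Take $t_0\le t$ and $x_0\le L_e-2r$. Follow the left-moving characteristic backward from $(t_0,x_0)$ over $[x_0,x_0+2r]$. This takes time $O(\tau)$. Put $k_0=k(t_0,x_0)$ and $\zeta=(1-(x-x_0)/2r)^2$.

Integrate (6), with constant $k_0$ and weight $\zeta$, over the region between this characteristic and the line $t=t_0$. By (19) and $\mathcal P(K)$, the integral along the characteristic satisfies
$$\int\zeta\Big(e_{k_0}+\frac{\varepsilon(v-k_0)j}{\sqrt{p'}}\Big)dx\le CA^2r .$$
By Taylor expansion, the bracket equals $\frac a2(\xi_++O(A))^2+O(|\xi_+|^3+|\xi_-|^3+A^3)$. For small $c_1$, therefore,
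$$\int\zeta\xi_+^2\le CA^2r+Cc_1\int\zeta\xi_-^2 .$$

Now multiply (23) for $\xi_-$ by $\zeta$ and integrate. Since $|\zeta'|\le\sqrt\zeta/r$, we get, for small $c_1$,
$$|\xi_-(t_0,x_0)|\le C\big(\varepsilon^2/r+A^2r/\varepsilon^2+A\big)\le CA .$$
Symmetrically, $|\xi_+|\le CA$ wherever $x_0\ge2r$.

At a node, we now have $\xi_-=O(A)$ on every incident edge. There $\mathcal R(\rho)-\mathcal R(\rho_*)=c_e(v_i-k)$ with $c_e\asymp1$. At a flow node, summing with weights $S_e$ and using (3) gives $v_i-k=O(A)$. At a slack node this is already known. Hence $\xi_+=O(A)$ at every node.

Finally, integrate (23) for $\xi_+$ from the node, or from $t=0$, over a distance at most $2r$. This gives $\xi_+=O(A)$ at the remaining points. ∎

By Lemma 8, $E_i$ vanishes unless $z\le CA$. Hence $E_i\le CA^{N-1}$. Gronwall's inequality in (21), followed by (22), gives
$$\max z\le C\vartheta^{(3N-10)/(N+1)} .$$
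For large $N$ this is at most $C\varepsilon^\gamma$, and Lemma 8 then gives $v\le C\varepsilon^\gamma$. The lower bound is symmetric.

For small $\varepsilon$, these bounds keep the density in the interior of $I$ for as long as it lies in $I$. By continuity it never leaves $I$, which removes the provisional assumption. ∎

## Appendix C. Proof of Theorem 3

We use the local theory of the generalized Riemann problem [20]. Consider a strictly hyperbolic, genuinely nonlinear system with smooth flux and source, and data that are smooth except for one small jump. For a short time there is a unique piecewise smooth solution. Its wave pattern and its limiting states at the jump are those of the Riemann solution without source.

*Waves.* Suppose $p''>0$, so that $\rho_b<\rho_a$. Orient the pipe away from $i$, and let $\phi^*=q^*/S_e$ and $\Xi=\mathcal R(\rho)-\varepsilon\phi$. Fix a compact neighbourhood of $[\rho_b,\rho_a]$ on which $p''>0$. Choose $0<\kappa<\frac12\min(\Delta/S_e,|\phi^*|)$ so small that the waves below are small and stay in this neighbourhood. The flux then keeps its sign, so the friction term is smooth.

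A right-moving rarefaction lowers the flux behind it and preserves $\Xi$. A right-moving admissible shock has $\rho_L>\rho_R$ and $\varepsilon(\phi_L-\phi_R)=\sqrt{[p][\rho]}$. By the Cauchy–Schwarz inequality,
$$\Xi_L-\Xi_R=\int_{\rho_R}^{\rho_L}\sqrt{p'}\,d\rho-\sqrt{[p][\rho]}<0 .$$
The inequality is strict because $p'$ is not constant. By compactness, this difference is at most $-D_0<0$ for all flux jumps in $[\kappa/2,2\kappa]$.

*Construction.* Suppose a solution has been built slightly beyond a time $t_l$, and is smooth near $(t_l,0+)$. Connect its boundary state to a new state by one right-moving wave. For odd $l$, use a shock that raises the flux to $\phi^*+\kappa$. For even $l$, use a rarefaction that returns it to $\phi^*$.

Extend the data at time $t_l$ to $x<0$ by a constant state joined to the new state by a weak left-moving wave. Solve the generalized Riemann problem and restrict the solution to $x>0$. By classical uniqueness, it agrees with the previous solution ahead of the new wave. It therefore extends to the whole network for a short time. Define $q_i=S_e\phi(t,0+)$.

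Choose $t_{l+1}$ inside the new interval of existence, with $t_{l+1}-t_l<2^{-l-1}T$. Take it so close to $t_l$ that, in between, the boundary flux changes by less than $\kappa/4$ and the boundary value of $\Xi$ changes by less than $D_0/4$.

Then $|q_i-q^*|\le\Delta$, and each pair of steps lowers $\Xi$ by at least $D_0/2$. After each pair the flux is again $\phi^*$, so $\mathcal R(\rho)$ has fallen by the same amount. The boundary density thus passes $\rho_b$ after finitely many steps, and we stop there. Every shock is admissible, so $\mu\ge0$.

If $p''<0$, admissible right-moving shocks have $\rho_L<\rho_R$ and raise $\Xi$. The same construction with $\phi^*-\kappa$ raises the density past $\rho_b$. ∎
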